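\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Stability Proof for Real-Time Distributed MPC with Quantization Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed model predictive control (DMPC) over a rate-limited network must work with few optimization iterations and quantized messages. Yang, Wang, Manzie, and Pu proposed a controller that refines its quantizers on-line, and analyzed it by applying the cyclic-small-gain theorem to three subsystems. We give a shorter, self-contained proof of their theorem on recursive feasibility and input-to-state stability (ISS). The controller is unchanged, and the iteration number is subject to the small-gain inequalities used in the original proof. We add a condition on the step size $\eta$ and show that the theorem is false without one. When the quantizer shrinkage constant satisfies $\rho\ge1/(1+\eta\alpha_f)$, with $\alpha_f$ the convexity modulus of the cost, a single scalar recursion bounds both the quantization intervals and the optimization error. A sum of two terms is then a Lyapunov function, no quantizer overflows, and one explicit iteration threshold replaces the original five. For smaller $\rho$, overflow can occur, and a third term gives ISS for the non-saturating quantizer of the original statement.
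\end{abstract}

\section{Introduction}
In distributed model predictive control (DMPC), the members of a multi-agent system (MAS) solve a constrained optimal control problem together at each sampling instant. A limit on the data rate restricts both the number and the precision of their messages. The applied input is therefore sub-optimal, and closed-loop stability does not follow from the usual MPC argument.

In \cite{Pu} and \cite{Mag}, geometrically shrinking quantizers preserve the linear convergence of distributed methods on a fixed problem. The former builds on inexact proximal-gradient theory, while the latter perturbs a contraction. In \cite{Zan}, a plant and an unquantized optimizer are analyzed with one Lyapunov function, a weighted sum of a root of the value function and the optimization error. In \cite{Liao}, a small-gain argument is used for input-constrained linear MPC. The works \cite{Bel} and \cite{Pie} treat distributed controllers with finitely many iterations per time step.

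Yang, Wang, Manzie, and Pu \cite{Yang} address quantization and early termination together.\footnote{We refer to the arXiv version of \cite{Yang} that uses local base intervals $C_{i,t}$ and numbers its main result Theorem 1. Our comments on its formulas concern that version.} Their proof establishes convergence and the absence of overflow by a joint induction based on \cite{Pu}, and then runs a three-part induction over time. It constructs ISS-Lyapunov functions for the plant, the quantization intervals, and the optimizer, and closes three cycles with the cyclic-small-gain theorem. We know of no other proof of their result.

Our starting point is that a quantization interval large enough to prevent overflow is already a bound on the optimization error. The optimizer then needs no Lyapunov function of its own. Reading a quantizer range as an error bound is familiar from zooming control \cite{BL} and from \cite{Mag}, and the weighted sum that finishes our proof is the device of \cite{Zan}. The contributions are as follows:
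\begin{itemize}
\item We prove Theorem 1 of \cite{Yang} from elementary properties of projections. Its iteration thresholds are read as the inequalities they are meant to enforce (Remark~\ref{rem:read}), and its step-size hypothesis is corrected (Remark~\ref{rem:step}). A counterexample shows that a correction is needed.
\item For $\rho\ge1/(1+\eta\alpha_f)$, we replace two of the three subsystems by one scalar recursion. This excludes overflow and yields a single condition on the iteration number, implied by the conditions of \cite{Yang}.
\item We account for the infeasibility of the warm start, which the argument in \cite{Yang} overlooks. It can cause overflow when $\rho<1/(1+\eta\alpha_f)$. In that range we prove ISS for the non-saturating quantizer defined in \cite{Yang}.
\end{itemize}

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and induced norms, $\|x\|_H^2=x^\top Hx$, and $\underline\lambda(H)$, $\overline\lambda(H)$ for the extreme eigenvalues of $H\succ0$. The projection $\Pi$ onto a nonempty closed convex set $\mathcal C$ is nonexpansive and satisfies
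\begin{equation}\label{proj}
\langle x-\Pi x,\,y-\Pi x\rangle\le0\qquad\text{for all }y\in\mathcal C .
\end{equation}

The quantizer $\mathsf Q(x;\bar x,l)$ of \cite{Yang}, with bit number $n$, rounds each component of $x-\bar x$ to a nearest multiple of $l/2^n$ and adds $\bar x$. For $l=0$ we take the limiting value $x$. Thus, for every $x$,
\begin{equation}\label{round}
\|\mathsf Q(x;\bar x,l)-x\|_\infty\le l/2^{n+1}.
\end{equation}
The quantizer \emph{overflows} if $\|x-\bar x\|_\infty>l/2$. Following \cite{Pu,Yang}, a message without overflow counts as $n$ bits per component. A run without overflow is unchanged if $\mathsf Q$ is replaced by a quantizer that saturates outside this range.

\section{Quantized Distributed Optimization}
Consider $M$ agents on an undirected graph. Agent $i$ owns a variable $z_i\in\mathcal C_i$ of dimension at most $\bar m$. Its neighbourhood $\mathcal N_i$ contains $i$ and has at most $d$ elements, and the matrix $E_i$ selects the variables of $\mathcal N_i$ from $z=(z_1,\dots,z_M)$. The agents seek the minimizer $z^*$ of
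\begin{equation}\label{problem}
f(z)=\sum_{i=1}^Mf_i(E_iz)=\|z\|_H^2\quad\text{over}\quad\mathcal C=\mathcal C_1\times\dots\times\mathcal C_M\ne\emptyset .
\end{equation}

\begin{assumption}
Each $\mathcal C_i$ is closed and convex.
\end{assumption}
\begin{assumption}
Each $\nabla f_i$ is $L_i$-Lipschitz, and $0\prec\alpha_fI\preceq2H\preceq L_fI$. We put $\bar L:=\max_iL_i$.
\end{assumption}

Fix a step size $0<\eta\le1/L_f$, a constant $\gamma\in(0,1)$, a shrinkage constant $\rho\in(1-\gamma,1)$, and an iteration number $K\ge1$. The method of \cite{Yang}, adapted there from \cite{Pu}, has the following stacked form. Since $\Pi$ acts blockwise, each step uses only data from neighbours.

\medskip\noindent\textbf{Algorithm 1.} Given $z^0$ and base intervals $C_i\ge0$, set $\check z^{-1}=z^0$ and $\check g_i^{-1}=\nabla f_i(E_i\Pi z^0)$. For $k=0,\dots,K-1$, compute
\begin{gather*}
\check z_i^k=\mathsf Q(z_i^k;\check z_i^{k-1},\rho^kC_i),\qquad
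g_i^k=\nabla f_i(E_i\Pi\check z^k),\qquad
\check g_i^k=\mathsf Q(g_i^k;\check g_i^{k-1},\rho^kC_i),\\
z^{k+1}=\Pi\Big(z^k-\eta\sum_iE_i^\top\check g_i^k\Big).
\end{gather*}

Write $\Delta z^k:=z^k-z^*$, $C_\Sigma:=\sum_iC_i$, and $\delta:=\sqrt{\bar m}/2^{n+1}$. In this notation the constants of \cite{Yang} are
\begin{gather*}
a_1:=\max(a',a''),\qquad a_2:=\max\big(a'(a_3+\delta),\ a''a_3+2\delta/\rho\big),\\
a':=\frac{2\bar L(1+\rho)}{\rho-2\delta\sqrt d},\qquad a'':=\frac{2(1+\rho)}{\rho},\qquad
a_3:=\frac{\delta\rho\,(M\bar L+\sqrt{L_fd}+\sqrt d)}{L_f(\rho+\gamma-1)(1-\gamma)},
\end{gather*}
and its conditions on the bit number, which hold for all large $n$, are
\begin{equation}\label{bits}
2^n\rho>\sqrt{d\bar m},\qquad \nu:=1-Ma_2>0 .
\end{equation}
With $\sigma:=1-\eta\alpha_f$, our condition on the step size is
\begin{equation}\label{step}
\eta\delta(M\bar L+\sqrt d)\le(\rho-\sigma)a_3 .
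\end{equation}
In particular, $\sigma<\rho$.

\begin{remark}\label{rem:step}
In \cite{Yang}, $\gamma=\alpha_f/L_f$ and every $\eta<1/L_f$ is allowed. Section~\ref{ex:step} shows that the closed loop can then diverge. Since $\rho>1-\gamma$, condition \eqref{step} holds strictly whenever $\gamma=\eta\alpha_f$. Hence every step size is covered if $\gamma$ is computed from the step actually used. The choice $\gamma=\alpha_f/L_f$ is covered for $\eta=1/L_f$ and for an interval of smaller steps.
\end{remark}

Without quantization, one iteration is the map $\Phi(z):=\Pi(z-\eta\nabla f(\Pi z))$. The first bound below is classical. The second is needed because a warm start need not lie in $\mathcal C$.

\begin{lemma}\label{lem:step}
Under Assumptions 1 and 2, $\|\Phi(z)-z^*\|\le\sigma\|z-z^*\|$ for $z\in\mathcal C$, and $\|\Phi(z)-z^*\|\le\|z-z^*\|/(2-\sigma)$ for every $z$.
\end{lemma}
\begin{IEEEproof}
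Put $\xi=z-z^*$, $v=\Pi z-z^*$, and $w=\Phi(z)-z^*$. By \eqref{proj},
\[
\langle\xi-\eta\nabla f(\Pi z)-w,w\rangle\ge0,\qquad\langle\xi-v,w\rangle\le\langle\xi-v,v\rangle .
\]
Add the optimality condition $\eta\langle\nabla f(z^*),w\rangle\ge0$ to the first inequality. Then use the second, and $\|I-2\eta H\|\le\sigma$, to obtain
\[
\|w\|^2\le\langle(I-2\eta H)v,w\rangle+\langle\xi-v,w\rangle\le\|v\|\big(\sigma\|w\|+\|\xi\|-\|v\|\big).
\]
If $z\in\mathcal C$, then $v=\xi$ and $\|w\|\le\sigma\|\xi\|$. In general the right side is at most $(\sigma\|w\|+\|\xi\|)^2/4$, so $2\|w\|\le\sigma\|w\|+\|\xi\|$.
\end{IEEEproof}

The possible loss in the first iteration is measured by
\[
\mu:=\max\Big(1,\frac1{\rho(2-\sigma)}\Big).
\]
Thus $\mu=1$ exactly when $\rho\ge1/(1+\eta\alpha_f)$. The remaining values $\rho>\sigma$ form an interval of length less than $(\eta\alpha_f)^2$.

\begin{lemma}\label{lem:opt}
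Let Assumptions 1 and 2, \eqref{bits}, and \eqref{step} hold, and put $D:=\mu\|\Delta z^0\|+a_3C_\Sigma$. Then
\begin{equation}\label{conv}
\|\Delta z^k\|\le\rho^kD,\qquad0\le k\le K .
\end{equation}
If also $a_1\mu\|\Delta z^0\|+a_2C_\Sigma\le C_i$ for all $i$, then no quantizer in Alg.~1 overflows.
\end{lemma}
\begin{IEEEproof}
At $k=0$ each quantizer input equals its mid-value. Hence there is no overflow at $k=0$, $z^1=\Phi(z^0)$, and Lemma~\ref{lem:step} gives \eqref{conv} for $k\le1$. By \eqref{round},
\[
\|\check z^k-z^k\|\le\delta\rho^kC_\Sigma,\qquad\|\check g_i^k-g_i^k\|\le\delta\sqrt d\,\rho^kC_i .
\]
Nonexpansiveness of $\Pi$ and \eqref{step} give
\[
\|z^{k+1}-\Phi(z^k)\|\le\eta\delta(M\bar L+\sqrt d)\rho^kC_\Sigma\le(\rho-\sigma)\rho^kD .
\]
For $k\ge1$ we have $z^k\in\mathcal C$, so $\|\Delta z^{k+1}\|\le\sigma\|\Delta z^k\|+(\rho-\sigma)\rho^kD$, and \eqref{conv} follows.

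Overflow can now be checked directly. The hypothesis on $C_i$ gives $a''D+2\delta C_\Sigma/\rho\le C_i$ and $a'(D+\delta C_\Sigma)\le C_i$, while \eqref{conv} gives $\|z^{k+1}-z^k\|\le(1+\rho)\rho^kD$. Therefore
\begin{align*}
\|z_i^{k+1}-\check z_i^k\|&\le\rho^k\big((1+\rho)D+\delta C_\Sigma\big)\le\rho^{k+1}C_i/2,\\
\|g_i^{k+1}-\check g_i^k\|&\le\bar L\|\check z^{k+1}-\check z^k\|+\delta\sqrt d\,\rho^kC_i\\
&\le\rho^k\big(\bar L(1+\rho)(D+\delta C_\Sigma)+\delta\sqrt d\,C_i\big)\le\rho^{k+1}C_i/2 ,
\end{align*}
so both inputs lie in their quantization intervals.
\end{IEEEproof}

\section{The Real-Time DMPC Framework}
This section recalls the control problem and the controller of \cite{Yang}.

\subsection{The DMPC Problem}
The agents have controllable dynamics $x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}$, stacked as
\begin{equation}\label{mas}
X_{t+1}=AX_t+BU_t .
\end{equation}
The state, input, and terminal sets $\mathcal C_x$, $\mathcal C_u$, $\mathcal C_f$ are products of closed convex local sets. For a state $X$, let $\mathcal C(X)$ be the set of sequences $z=(\mathrm X(0),\dots,\mathrm X(N),\mathrm U(0),\dots,\mathrm U(N-1))$ that obey \eqref{mas} and
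\[
\mathrm X(0)=X,\qquad(\mathrm X(\tau),\mathrm U(\tau))\in\mathcal C_x\times\mathcal C_u\quad(0\le\tau<N),\qquad\mathrm X(N)\in\mathcal C_f .
\]
This set is a product over the agents. The DMPC problem is \eqref{problem} with $\mathcal C=\mathcal C(X)$ and
\[
f(z)=\|z\|_H^2=\sum_{\tau=0}^{N-1}\big(\|\mathrm X(\tau)\|_Q^2+\|\mathrm U(\tau)\|_R^2\big)+\|\mathrm X(N)\|_P^2 ,
\]
where $Q,R,P\succ0$ collect the local costs. We call $X$ \emph{feasible} if $\mathcal C(X)\ne\emptyset$, and denote the minimizer by $z^*(X)$. As is implicit in \cite{Yang}, $0\in\mathcal C_f\subseteq\mathcal C_x$ and some nonzero state is feasible.

\begin{assumption}
There is a block-diagonal gain $K_f$ such that every $X\in\mathcal C_f$ satisfies $K_fX\in\mathcal C_u$, $(A+BK_f)X\in\mathcal C_f$, and
$\|(A+BK_f)X\|_P^2+\|X\|_Q^2+\|K_fX\|_R^2\le\|X\|_P^2$.
\end{assumption}
\begin{assumption}
For all feasible $X$ and $X'$, $\|z^*(X)-z^*(X')\|\le L\|X-X'\|$.
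\end{assumption}

\subsection{The Controller with Quantization Refinement}
A data rate of $T$ bits per variable and time step imposes $nK\le T$. As in \cite{Yang}, only the quantized messages count against this budget. Each agent measures the states of its neighbourhood exactly and holds an estimate $\hat X_{i,t}$ of the global state.

\begin{assumption}
For all $i$ and $t$, $\|\hat X_{i,t}-X_t\|\le e$.
\end{assumption}

Put $q:=\rho^K$ and $p:=qMa_1a_3/\nu$. The coefficients of \cite{Yang} simplify to
\[
b_1=q+p,\qquad b_2=\frac{La_1}\nu,\qquad b_3=\frac{2(1+Ma_2)b_2}\nu,\qquad b_4=\frac p\nu,\qquad b_5=\frac{4b_2}{1-b_1}.
\]

\noindent\textbf{Algorithm 2.} Off-line, set $z_0^K=z^*(X_0)$, $\hat X_{i,0}=X_0$, and $C_{i,0}=0$. At each $t\ge1$, set
\begin{equation}\label{update}
C_{i,t}=b_1C_{i,t-1}+b_2\|\hat X_{i,t}-\hat X_{i,t-1}\|+(b_3+b_4b_5)e ,
\end{equation}
and obtain $z_t^K$ from Alg.~1 on $\mathcal C(X_t)$, with intervals $C_{i,t}$ and warm start $z_t^0=z_{t-1}^K$. At each $t\ge0$, apply the first input of $z_t^K$.

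\section{Stability Analysis}
Throughout this section and the Appendix, Assumptions 1--5, \eqref{bits}, and \eqref{step} hold, $X_0$ is feasible, and $b_1<1$. The last inequality follows from either condition on $K$ in Theorem~\ref{thm}. We write
\[
\Delta X_t:=X_{t+1}-X_t,\qquad\Delta z_t^k:=z_t^k-z^*(X_t),\qquad\epsilon_t:=\|\Delta z_t^K\|,\qquad C_{\Sigma,t}:=\sum_iC_{i,t}.
\]

\subsection{Recursive Feasibility}
Feasibility follows from the standard shift argument, whatever the accuracy of the optimizer.

\begin{proposition}\label{prop:feas}
If $z\in\mathcal C(X)$ has first input $U$, then $\mathcal C(AX+BU)$ contains a point of cost at most $f(z)-\|X\|_Q^2$. In particular, every state $X_t$ generated by Alg.~2 is feasible.
\end{proposition}
\begin{IEEEproof}
Delete the first state and input of $z$, and append the input $K_f\mathrm X(N)$ and the state $(A+BK_f)\mathrm X(N)$. Assumption 3 gives feasibility and the cost bound. Alg.~1 ends with a projection, so $z_t^K\in\mathcal C(X_t)$ whenever $X_t$ is feasible, and then $X_{t+1}$ is feasible.
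\end{IEEEproof}

By Assumption 4, the warm start therefore satisfies
\begin{equation}\label{warm}
\|\Delta z_{t+1}^0\|\le\epsilon_t+L\|\Delta X_t\| .
\end{equation}

\subsection{One Scalar for the Quantizers and the Optimizer}
Let $\kappa:=pb_5/a_1$ and define
\begin{equation}\label{rec}
r_0:=0,\qquad r_{t+1}:=b_1r_t+L\|\Delta X_t\|+\kappa e .
\end{equation}
The number $r_t$ is a warm-start error that the intervals at time $t$ can accommodate. If $e=0$, all agents use the same interval, $a_1r_t/\nu$.

\begin{proposition}\label{prop:scalar}
For all $i$ and $t$,
\begin{equation}\label{sandwich}
a_1r_t+a_2C_{\Sigma,t}\le C_{i,t},\qquad qa_3C_{\Sigma,t}\le pr_t+\kappa e .
\end{equation}
If $\mu=1$, then no quantizer ever overflows, and
\begin{equation}\label{cert}
\epsilon_t\le b_1r_t+\kappa e .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $C_t^\pm$ solve \eqref{update} from $C_0^\pm=0$, with $\|\hat X_{i,t}-\hat X_{i,t-1}\|$ replaced by $\|\Delta X_{t-1}\|\pm2e$. Assumption 5 and a geometric series give
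\[
C_t^-\le C_{i,t}\le C_t^+\le C_t^-+b_5e .
\]
The combination $C_t^--Ma_2C_t^+$ obeys a linear recursion with coefficient $b_1$ and forcing term
\[
\nu b_2\|\Delta X_{t-1}\|-2(1+Ma_2)b_2e+\nu(b_3+b_4b_5)e=a_1\big(L\|\Delta X_{t-1}\|+\kappa e\big).
\]
Hence $C_t^--Ma_2C_t^+=a_1r_t$. Since $C_{\Sigma,t}\le MC_t^+$, this gives the first inequality in \eqref{sandwich}. It also gives $\nu C_t^+\le a_1r_t+b_5e$, and multiplying by $p/a_1=qMa_3/\nu$ gives the second.

Let $\mu=1$. The bound \eqref{cert} holds at $t=0$ because $\epsilon_0=0$. If it holds at $t$, then \eqref{warm} and \eqref{rec} give $\|\Delta z_{t+1}^0\|\le r_{t+1}$. By \eqref{sandwich} and Lemma~\ref{lem:opt}, there is no overflow at time $t+1$, and
$\epsilon_{t+1}\le qr_{t+1}+qa_3C_{\Sigma,t+1}\le b_1r_{t+1}+\kappa e$.
\end{IEEEproof}

\subsection{Estimates for the Plant}
As in \cite{Zan,Liao,Yang}, we measure the state by $\psi(X):=\|z^*(X)\|_H$, and write $\psi_t:=\psi(X_t)$. Let
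\[
L_\psi:=L\sqrt{\overline\lambda(H)},\qquad\alpha_1:=1-\sqrt{1-\underline\lambda(Q)/L_\psi^2},\qquad\gamma_{1,3}:=L_\psi\|B\|,\qquad c_1:=\frac{\|A-I\|+\|B\|}{\sqrt{\underline\lambda(H)}} .
\]
The estimates \eqref{plant} below also appear in \cite{Yang}. We prove them in the Appendix, together with Proposition~\ref{prop:compare} and Theorem~\ref{thm}.

\begin{proposition}\label{prop:plant}
We have $\sqrt{\underline\lambda(H)}\|X_t\|\le\psi_t\le L_\psi\|X_t\|$, $0<\alpha_1\le\min(1,L_\psi c_1)$, and
\begin{equation}\label{plant}
\psi_{t+1}\le(1-\alpha_1)\psi_t+\gamma_{1,3}\epsilon_t,\qquad\|\Delta X_t\|\le c_1\psi_t+\|B\|\epsilon_t .
\end{equation}
\end{proposition}

\subsection{Conditions for Stability}
The remaining rates and gains of \cite{Yang} are
\begin{gather*}
\alpha_2=1-b_1,\qquad\gamma_{2,1}=3Mb_2c_1,\qquad\gamma_{2,3}=3Mb_2\|B\|,\\
\alpha_3=1-q^2/b_1,\qquad\gamma_{3,1}=3q(L+Mb_2)c_1,\qquad\gamma_{3,2}=3qa_3b_1 .
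\end{gather*}
Its requirement $K\ge\max(K_1,\dots,K_5)$ serves to ensure
\begin{equation}\label{sg}
\alpha_2,\alpha_3>0,\qquad\gamma_{1,3}\gamma_{3,1}<\alpha_1\alpha_3,\qquad\gamma_{2,3}\gamma_{3,2}<\alpha_2\alpha_3,\qquad\gamma_{1,3}\gamma_{3,2}\gamma_{2,1}<\alpha_1\alpha_2\alpha_3 .
\end{equation}
With $\Gamma:=L\|B\|+Lc_1\gamma_{1,3}/\alpha_1$, our single condition is
\begin{equation}\label{single}
b_1(1+\Gamma)<1,\qquad\text{that is,}\qquad K>\frac{\log\big((1+\Gamma)(1+Ma_1a_3/\nu)\big)}{\log(1/\rho)} .
\end{equation}

\begin{proposition}\label{prop:compare}
The conditions \eqref{sg} imply \eqref{single}. More precisely, they imply
\begin{equation}\label{margin}
\Gamma b_1\Big(\mu+\frac p{1-b_1}\Big)<\frac7{18}(1-q^2).
\end{equation}
\end{proposition}

\begin{theorem}\label{thm}
Let the MAS \eqref{mas} be controlled by Alg.~2 from a feasible state $X_0$, under Assumptions 1--5 and the step-size condition \eqref{step}. Suppose $n$ and $K$ satisfy $nK\le T$, \eqref{bits}, and \eqref{sg}. Then the closed loop is recursively feasible and ISS with respect to $e$. Specifically, there are $c>0$ and $\lambda\in(0,1)$, independent of $X_0$, $e$, and the estimates, such that $\chi_t:=\|X_t\|+C_{\Sigma,t}+\|\Delta z_t^K\|$ satisfies
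\begin{equation}\label{iss}
\chi_t\le c\,\lambda^{t-s}\chi_s+c\,e,\qquad t\ge s\ge0 .
\end{equation}
If $\rho\ge1/(1+\eta\alpha_f)$, then \eqref{sg} may be replaced by \eqref{single}, and no quantizer overflows.
\end{theorem}

\begin{remark}\label{rem:read}
The proof in \cite{Yang} uses its five thresholds only through \eqref{sg}, so we take \eqref{sg} as the hypothesis. The closed forms cannot be used as printed: $K_1,K_2\le0$, $K_4$ contains the logarithm of a negative number, and $K_5$ contains an undefined gain $\gamma_{1,2}$. Our $\alpha_3$ is the one stated in Proposition 4 of \cite{Yang}. The proof of that proposition yields a smaller value, which makes \eqref{sg} more restrictive and is therefore also covered. In $c_1$ we have restored a division sign that appears in an earlier arXiv version of \cite{Yang}.
\end{remark}

\begin{remark}\label{rem:project}
Suppose each agent projects its warm start onto its new constraint set before running Alg.~1. Then \eqref{warm} still holds, and Lemma~\ref{lem:opt} holds with $\mu$ replaced by $1$. For this variant, the last sentence of Theorem~\ref{thm} applies to every $\rho$ allowed by \eqref{step}.
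\end{remark}

\section{Two Scalar Examples}
The examples explain the restrictions on $\eta$ and $\rho$ in Theorem~\ref{thm}. In both, $M=N=1$, $A=a$, $B=Q=R=1$, $P=1+a^2$, $K_f=-a$, $\mathcal C_x=\mathbb R$, and $e=0$. We take $\alpha_f=2$, $L_f=\bar L=2(1+a^2)$, and $\gamma=\alpha_f/L_f$. Points of $\mathcal C(X)$ have the form $(X,aX+u,u)$. The projection of $(w_1,w_2,w_3)$ has input $u=(w_2+w_3-aX)/2$, clipped to the admissible interval.

\subsection{Divergence with a Small Step Size}\label{ex:step}
Let $a=6$ and $\mathcal C_u=\mathcal C_f=\mathbb R$. Then $z^*$ is linear and Assumptions 1--5 hold. Fix $\rho$, then $n$ satisfying \eqref{bits}, and then $K$ large enough for \eqref{sg}. None of these choices involves $\eta$. Take $X_0\ne0$, so that $X_1=3X_0/19$ and $\Delta X_0\ne0$.

The warm start at time $t\ge1$ is $(X_{t-1},X_t,X_t-6X_{t-1})$. Its projection has input $-2X_t-3X_{t-1}$, which would give $\Delta X_t=3\Delta X_{t-1}$. Since $\nabla f$ is linear and \eqref{round} holds, the $K$ iterations move this projection by at most $c'\eta Z_t$. Here $Z_t:=|X_t|+|X_{t-1}|+C_{1,t}$, and $c'$ is independent of $t$ and of $\eta\le1/L_f$. If $|\Delta X_s|\ge2|\Delta X_{s-1}|$ for $1\le s<t$, then
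\[
Z_t\le2|X_0|+(2+b_2)\sum_{s<t}|\Delta X_s|\le(7+2b_2)|\Delta X_{t-1}| .
\]
When $c'\eta(7+2b_2)\le1$, it follows that $|\Delta X_t|\ge2|\Delta X_{t-1}|$. By induction the state is unbounded. Thus Theorem~\ref{thm} is false if \eqref{step} is omitted.

\subsection{Overflow Caused by the Warm Start}
Let $a=0.01$, $\mathcal C_u=[-1,1]$, and $\mathcal C_f=[-100,100]$. The optimal input is $a$-Lipschitz in $X$, so Assumptions 1--5 hold with $L=2$. Take $\eta=1/L_f$ and $\rho=a^2>\sigma$, so that \eqref{step} holds and $\mu>1$.

For $X_0=700$ we get $z_0^K=(700,6,-1)$ and $X_1=6$. At $t=1$, the first two unquantized iterates have inputs $u^1=1$ and $u^2=(\sigma-6a)/2<0$. As $n\to\infty$, the quantized iterates tend to these values and $b_2\to8(1+a^2)^2/a^2$. The half-width at $k=2$ is $\rho^2C_{1,1}/2=347a^4b_2$, whose limit is below $0.3$. Hence the quantizer overflows for all large $n$ and every $K\ge3$.

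\section{Conclusions}
Under a corrected step-size condition, we proved the feasibility and stability theorem of \cite{Yang} without inexact proximal-gradient theory or the cyclic-small-gain theorem. When $\rho\ge1/(1+\eta\alpha_f)$, or when the warm start is projected, one scalar bounds the whole state of the controller and one inequality on $K$ suffices. We do not claim that this inequality is necessary. Finding the least stabilizing data rate is a natural next problem.

\section*{Appendix}
\subsection*{A. Proof of Proposition \ref{prop:plant}}
By Assumption 4, $\psi$ is $L_\psi$-Lipschitz on the feasible states. Also $\psi(0)=0$, and $X$ is a block of $z^*(X)$. This gives the bounds on $\psi_t$. At a nonzero feasible state we have $\|X\|\le\|z^*(X)\|\le L\|X\|$, so $L\ge1$ and $\alpha_1\in(0,1]$.

For feasible $X$, let $U^*$ be the first input of $z^*(X)$ and put $X^+:=AX+BU^*$. By Proposition~\ref{prop:feas}, $X^+$ is feasible and
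\[
\psi(X^+)^2\le\psi(X)^2-\underline\lambda(Q)\|X\|^2\le(1-\alpha_1)^2\psi(X)^2 .
\]
Moreover, $\|X^+-X\|\le\|A-I\|\|X\|+\|B\|\|U^*\|\le c_1\psi(X)$. Since $X_{t+1}$ is feasible and $\|X_{t+1}-X_t^+\|\le\|B\|\epsilon_t$, both estimates in \eqref{plant} follow. Finally,
$\alpha_1\psi(X)\le\psi(X)-\psi(X^+)\le L_\psi c_1\psi(X)$,
and taking $X\ne0$ gives $\alpha_1\le L_\psi c_1$. \hfill$\blacksquare$

\subsection*{B. Proof of Proposition \ref{prop:compare}}
Since $\sigma<\rho$, we have $\mu\le1/(\rho(2-\rho))$, so $a_1\ge2(1+\rho)(2-\rho)\mu\ge4\mu$. Since $a_1a_3\le a_2$, we have $b_1\le q/\nu$. Hence
\[
\gamma_{3,1}\ge3qb_2c_1\ge12\mu b_1Lc_1,\qquad\gamma_{3,2}\gamma_{2,1}=9pb_1Lc_1 .
\]
The bound $\alpha_1\le L_\psi c_1$ gives $\Gamma\le2Lc_1\gamma_{1,3}/\alpha_1$. The two inequalities in \eqref{sg} that contain $\gamma_{1,3}$ now yield
\[
\Gamma b_1\mu<\frac{\alpha_3}6,\qquad\frac{\Gamma b_1p}{1-b_1}<\frac{2\alpha_3}9 .
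\]
Adding them and using $\alpha_3<1-q^2$ proves \eqref{margin}. The left side of \eqref{margin} is at least $\Gamma b_1(1-q)/(1-b_1)$, and the right side is less than $1-q$. This proves \eqref{single}. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{thm}}
Recursive feasibility is Proposition~\ref{prop:feas}.

\smallskip\noindent\emph{The case $\mu=1$.} Overflow is excluded by Proposition~\ref{prop:scalar}, and by Proposition~\ref{prop:compare} it suffices to assume \eqref{single}. For $\theta>0$ put
\[
W_t:=\psi_t+\theta r_t .
\]
Substituting \eqref{cert} into \eqref{plant} and using \eqref{rec}, we find a constant $h$ such that
\[
W_{t+1}\le(1-\alpha_1+\theta Lc_1)\,\psi_t+b_1\big(1+L\|B\|+\gamma_{1,3}/\theta\big)\,\theta r_t+he .
\]
At $\theta=\alpha_1/(Lc_1)$, the coefficients of $\psi_t$ and $\theta r_t$ are $1$ and $b_1(1+\Gamma)<1$. For slightly smaller $\theta$, both are at most some $\lambda\in(0,1)$. Thus $W_{t+1}\le\lambda W_t+he$, and
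\begin{equation}\label{decay}
W_t\le\lambda^{t-s}W_s+\frac{he}{1-\lambda} .
\end{equation}
By \eqref{sandwich}, \eqref{cert}, and the bounds on $\psi_t$, there is a constant $c_0$ with $W_t\le c_0\chi_t$ and $\chi_t\le c_0(W_t+e)$. This proves \eqref{iss}.

\smallskip\noindent\emph{The case $\mu>1$.} Here \eqref{cert} is not available, so we keep $\epsilon_t$ in the sum. The function $x(2-\rho x)$ increases on $[0,1]$, so $\rho^{K-1}(2-q)\le2-\rho$. Hence $\mu q\le\rho^{K-1}/(2-\rho)\le1/(2-q)$, and
\[
1-\mu q\ge\frac{1-q^2}{(1+q)(2-q)}\ge\frac49(1-q^2).
\]
By \eqref{margin}, we can therefore choose $\omega>pb_1/(1-b_1)$ so that $G:=\mu b_1+\omega$ satisfies $\mu q+G\Gamma<1$. From \eqref{conv}, \eqref{warm}, and \eqref{sandwich},
\[
\epsilon_{t+1}\le\mu q\big(\epsilon_t+L\|\Delta X_t\|\big)+pr_{t+1}+\kappa e .
\]
Put $W_t:=\psi_t+\theta(\epsilon_t+\omega r_t)$. Using \eqref{rec}, \eqref{plant}, and $\mu q+p+\omega\le G$, we obtain, for a constant $h$,
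\[
W_{t+1}\le(1-\alpha_1+\theta GLc_1)\,\psi_t+\big(\mu q+GL\|B\|+\gamma_{1,3}/\theta\big)\,\theta\epsilon_t+b_1(1+p/\omega)\,\theta\omega r_t+he .
\]
At $\theta=\alpha_1/(GLc_1)$, the three coefficients are $1$, $\mu q+G\Gamma<1$, and $b_1(1+p/\omega)<1$. A slightly smaller $\theta$ again gives \eqref{decay}. By \eqref{sandwich} and the bounds on $\psi_t$, this $W_t$ is comparable to $\chi_t$ in the same sense as before, and \eqref{iss} follows. \hfill$\blacksquare$

\end{document}
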